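# The Price of Finding Influential Data: Quantize-and-Rerank Is an Optimal Attribution Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable data attribution methods such as TRAK compress the training set into an index, and consult it to find the examples that most influenced a prediction. Random projection is known to damage the resulting rankings. It has been unclear whether a better index could avoid the damage. We answer this question for Gaussian test points, allowing an index to keep arbitrary information in memory and to read blocks of an arbitrary precomputed data structure adaptively. In high dimension, for all linear predictors and a class of neural networks, every such index can be replaced at negligible cost by one that scans quantized vectors and reranks a shortlist. The training distribution and the training algorithm are arbitrary. This ties the cost of attribution to the rate–distortion function of the leave-one-out updates. For overparameterized least squares with $n$ Gaussian examples and $R$ bits of memory per example and parameter, finding the most influential example takes exactly $n^{4^{-R}+o(1)}$ reads. At one bit the exponent is $1/4$, while that of half-precision TRAK is at least $15/16$.

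## 1 Introduction

### 1.1 Related work and contributions

A user of data attribution usually wants a short list of the training examples whose removal would most change a prediction. Influence functions (Koh and Liang, 2017) avoid retraining, but they still require a pass over the training set for each test point. Large systems therefore build an index. TRAK (Park et al., 2023) stores a random projection of each gradient. Other systems store low-rank or one-bit gradients (Li et al., 2026; Heo et al., 2026), or shortlist candidates by nearest-neighbor search (Guo et al., 2021).

Existing attribution theory concerns particular compressions. Tong et al. (2026) analyze TRAK with $d<n$ parameters and projection dimension $k$. They show that projection shrinks a score by $k/d$ when the test point is a training point, and by $\sqrt{k/d}$ when it is independent of the data. TRAK can thus recognize a duplicate even when it ranks poorly for a fresh test point. Hu et al. (2026) characterize the projection dimension needed to preserve regularized influence scores.

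These results leave a basic question open. *Is the loss of the ranking a defect of TRAK, or a price that every scalable method must pay?* An answer must cover every way of building and searching an index, including graph searches and hash tables guided by compressed vectors in memory, as in DiskANN (Subramanya et al., 2019).

The closest lower bounds come from similarity search. Tuncel (2009), Ingber et al. (2015) and Indyk and Wagner (2018) study queries answered from a compressed database alone. Asymmetric communication bounds do allow adaptive reads (Miltersen et al., 1998; Barkol and Rabani, 2002; Andoni et al., 2006), but they become vacuous once the algorithm holds a constant number of bits per coordinate of the database. Andoni et al. (2017) obtain sharp exponents for hashing-type algorithms and for one or two reads. Our problem combines a large memory, polynomially many adaptive reads, and vectors that are coupled through training.

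**Scope of our contributions.** The ground truth is exact leave-one-out retraining. The test point is Gaussian and independent of the training run. For adaptive indexes, the total length of the addresses read must be smaller than the feature dimension. This is automatic for polynomially sublinear search of polynomial-size structures when the feature dimension is at least of order $n$.

**Negative result.** Adaptive search cannot make up for lost memory. For overparameterized least squares, every index with $o(1)$ bits per example and parameter needs $n^{1-o(1)}$ reads to find the most influential example.

**Positive result.** Scanning quantized vectors and reranking is optimal, whatever the law of the training data. A constant number of bits per parameter gives a polynomial saving, and we determine its exponent. Random projection is polynomially worse at the same memory.

### 1.2 Attribution indexes

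Let $z_i=(y_i,x_i)$, $i\in[n]$, be training data with $x_i\in\mathbb R^p$. Let $\hat\beta$ be the trained parameter of a model $f(x;\beta)$, and let $\hat\beta_{/i}$ be the result of training without $z_i$. We write $\omega$ for the training run, meaning the data and all seeds. The true influence is

$$
\mathcal I_i=\mathcal I^{\rm True}(z_i,z_{\rm new})=f(x_{\rm new};\hat\beta_{/i})-f(x_{\rm new};\hat\beta).
$$

The *query* $q$ is the whitened version of $x_{\rm new}$. A *task* specifies a target set $\mathcal T=\mathcal T(\omega,q)\subset[n]$, such as the examples of largest influence or those above a threshold. Put $m=\mathbb E|\mathcal T|$.

A **$(B,t)$-index**, for a positive integer $t$, works as follows.

**Step 1: Storage.** From $\omega$ it computes a memory string $M$ of $B$ bits and a table of $N$ cells of $w$ bits each. A cell could hold an example, a gradient, a retrained model or a node of a search graph.

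**Step 2: Search.** Given $q$ and $M$, it reads at most $t$ cells adaptively. It returns a list $\mathcal L\subset[n]$ with $\mathbb E|\mathcal L|\le t$.

**Step 3: Reranking.** Each listed example is checked, at the price of one more read or one retraining. The *recall* is $\mathbb E|\mathcal L\cap\mathcal T|/m$.

Computation is free, and so is public randomness independent of $(\omega,q)$. The index may be tailored to the law of $\omega$.

A **scan index** uses no table, so $N=1$. Its memory decodes, before the query is seen, into unit vectors $c_{ij}$ and thresholds $\theta_{ij}\in[-\infty,\infty]$, with $i\in[n]$ and $j\in[J]$. It returns

$$
\mathcal L=\{i:\ \langle c_{ij},q\rangle\ge\theta_{ij}\text{ for some }j\}.
$$

This is quantize-and-rerank. For a linear predictor, thresholded TRAK is a scan index with $J=1$.

## 2 Main theoretical contributions

### 2.1 Our theoretical framework

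All limits are as $n\to\infty$. Throughout, $\epsilon>0$ is an arbitrarily small constant, $p\ge n^\epsilon$, and $m\ge1$. The empty set and $\mathbb R^p$ count as half-spaces.

**Assumption 2.1.**

**(A1) Gaussian test point.** The vector $x_{\rm new}\sim N(0,\Sigma)$ is independent of $\omega$, with $\Sigma\succ0$, and $q=\Sigma^{-1/2}x_{\rm new}$.

**(A2) Half-space envelope.** There are half-spaces $H_{ij}$ determined by $\omega$, with $j\le J=n^{o(1)}$, such that

$$
\sum_i\mathbb P\Big(i\in\mathcal T,\ q\notin\bigcup_jH_{ij}\Big)=o(m),
\qquad
\sum_{i,j}\mathbb P(q\in H_{ij})\le m\,n^{o(1)}.
$$

**(A3) Block access.** The index satisfies $w\le p\,n^{o(1)}$ and $1+t\log N\le p\,n^{-\epsilon}$.

Some restriction like (A3) is needed, because a table with a cell for every finely rounded query answers in one read. When $p\gtrsim n$, (A3) allows $n^{1-2\epsilon}$ reads from a table of $\exp(n^{o(1)})$ cells.

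**Example 2.2 (Linear predictors).** Let $f(x;\beta)=x^\top\beta$, with any loss, regularizer and training algorithm. Let $\mathcal T=\{i:\mathcal I_i\ge\theta_i\}$, where the thresholds may depend on $\omega$. Each $\mathcal I_i$ is linear in $q$, so (A2) holds with $J=1$.

**Example 2.3 (Neural networks).** Consider a network of any depth whose first layer has fixed width, trained in any way. Then $\mathcal I_i=\psi_i(P_iq)$, where $P_i$ has a fixed number $h$ of orthonormal rows. Let $\mathcal T=\{i:\mathcal I_i\ge\theta\}$ with $\theta>0$. Suppose that, for some $2\le L\le n^{o(1)}$:

- each $\psi_i/\theta$ is $L$-Lipschitz on the ball of radius $4\sqrt{\log n}$;
- lowering the threshold to $(1-1/L)\theta$ multiplies $m$ by at most $L$.

Then (A2) holds; see Appendix C.

### 2.2 Theoretical results

#### 2.2.1 Overview of the results

- Section 2.2.2 proves that a scan index can simulate every adaptive index.
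- Section 2.2.3 identifies the search exponent with a quantization error.
- Section 2.2.4 computes the exponent.
- Section 2.2.5 compares it with that of TRAK.

**Table 1.** The exponent $D$ in the cost $n^{D+o(1)}$ of finding the most influential example, in the setting of Corollary 2.9.

| Bits per example and parameter | TRAK with 16-bit entries | Best possible index |
|---|---|---|
| $o(1)$ | $1$ | $1$ |
| $1$ | $\ge15/16$ | $1/4$ |
| $2$ | $\ge7/8$ | $1/16$ |
| $R<16$ | $\ge1-R/16$ | $4^{-R}$ |

#### 2.2.2 Search step

Our main result holds for every law of the training run.

**Theorem 2.4.** Under Assumption 2.1, for every $(B,t)$-index with list $\mathcal L$ there is a scan index with $B+o(np)$ bits and $J$ vectors per example whose list $\mathcal L'$ satisfies

$$
\mathbb E|\mathcal L'|\le t\,n^{o(1)},
\qquad
\mathbb E\big|(\mathcal L\cap\mathcal T)\setminus\mathcal L'\big|=o(m).
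$$

The proof, with finite-sample bounds, is in Appendix A.2. The scan index finds essentially every target that the original index finds, without reading the table.

*Remark.* The difficulty is that one read can change the meaning of the whole memory, for instance by revealing a key. The proof first caches the reads made on many random queries. After this, a fresh search rarely learns much about any given example. The main step is Lemma B.1: if a search learns little about an example and still knows when to list it, then a short code already describes a direction that does the same job.

#### 2.2.3 Storage step

The trade-off is simplest when all examples are targets about equally often.

**Definition 2.5.** Let $m\le n^{1-\epsilon}$ and $u=\sqrt{2\log(n/m)}$. A task is *balanced*, with unit directions $v_i=v_i(\omega)$, if for some $\eta_n\downarrow0$,

$$
\sum_i\mathbb P\big(i\in\mathcal T,\ \langle v_i,q\rangle<(1-\eta_n)u\big)=o(m),
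\qquad
\sum_i\mathbb E\Big|\mathbb P(i\in\mathcal T\mid\omega)-\frac mn\Big|=o(m).
$$

**Example 2.6.** The following tasks are balanced, with $v_i$ the direction of $\Sigma^{1/2}(\hat\beta_{/i}-\hat\beta)$.

(a) *Standardized influence.* For any linear predictor with $\hat\beta_{/i}\neq\hat\beta$, let $i$ be a target when $\mathcal I_i$ exceeds its own upper $m/n$ quantile given $\omega$. Normalizations of this kind keep a few outliers from dominating every list (Barshan et al., 2020).

(b) *Raw influence under interpolation.* Let the $z_i$ be i.i.d. with $x_i\sim N(0,I)$ and $y_i\in\{\pm1\}$. Let $\Sigma=I$ and $p\ge n\log^4n$, and let $\hat\beta$ be the minimum-norm linear interpolant. Take $\mathcal T$ to be the $m$ examples of largest $\mathcal I_i$.

Part (a) is immediate, and (b) is verified in Appendix C.

**Theorem 2.7.** Assume (A1) and a balanced task. For $R\ge0$, $D\in(0,1)$ and $r\in(0,1]$, the following are equivalent.

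(a) There are indexes satisfying (A3) with $B\le(R+o(1))np$, recall at least $r-o(1)$, and

$$t\le m\,(n/m)^{D+o(1)}.$$

(b) The run can be encoded in $(R+o(1))np$ bits, with public randomness allowed, and decoded into unit vectors $c_i$ such that

$$
\frac1n\sum_i\mathbb P\big(\langle c_i,v_i\rangle\ge\sqrt{1-D}-o(1)\big)\ge r-o(1).
$$

The proof is in Appendix A.3. Thus the optimal search exponent is the squared sine of the angle within which the memory can reconstruct the directions $v_i$. These directions may be arbitrarily dependent.

#### 2.2.4 Size of the search

**Theorem 2.8.** Assume (A1) and a balanced task. Fix $R\ge0$ and $r\in(0,1]$. Consider indexes satisfying (A3) with $B\le(R+o(1))np$ and recall at least $r-o(1)$.

(i) For every model, some scan index has $t\le m\,(n/m)^{4^{-R/r}+o(1)}$.

Suppose now that the design matrix $X$ has i.i.d. $N(0,1)$ entries, that $\Sigma=I$, and that $v_i$ is the direction of $\hat\beta_{/i}-\hat\beta$.

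(ii) For least squares, $\hat\beta=X^+y$, with $p/n\to0$ or $p/n\to\infty$, every index has

$$t\ge m\,(n/m)^{4^{-R/r}-o(1)}.$$

(iii) For ridge regression with penalty $n\lambda_0\|\beta\|^2$, fixed $\lambda_0>0$, and $p/n\to\alpha\in(0,\infty)$, every index has $t\ge m\,(n/m)^{1-CR/r^2-o(1)}$, where $C=C(\alpha,\lambda_0)$.

The proof is in Appendix A.4.

**Corollary 2.9.** In Example 2.6(b), allow $(R+o(1))np$ bits of memory and any table with $\log N\le n^{o(1)}$ and $w\le p\,n^{o(1)}$. The least cost of finding the most influential example with probability tending to one is

$$t=n^{4^{-R}+o(1)}.$$

This is Theorem 2.8 with $m=r=1$, because (A3) holds whenever $t\le n^D$ for a fixed $D<1$.

#### 2.2.5 Projection step

For a linear predictor with $\Sigma=I$, TRAK sees the query only through $S^\top q$, where $S\in\mathbb R^{p\times k}$ is a Gaussian matrix independent of $\omega$. This remains true with damping and soft thresholding. It is also true of ensembles, with $k$ the total projection dimension.

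**Proposition 2.10.** Assume (A1) and a balanced task, and let $k/p\to\kappa\in[0,1)$. If $\mathcal L$ is a function of $(\omega,S,S^\top q)$ with recall bounded away from zero, then

$$\mathbb E|\mathcal L|\ge m\,(n/m)^{1-\kappa-o(1)}.$$

The proof is in Appendix A.5.

*Remark.* A practical code closes much of the gap. For a public random rotation $O$, store $c_i=O^\top\operatorname{sign}(Ov_i)/\sqrt p$, as in Gao and Long (2024). Then $\langle c_i,v_i\rangle=\|Ov_i\|_1/\sqrt p\to\sqrt{2/\pi}$ in probability. Theorem 2.7 gives the exponent $1-2/\pi\approx0.36$ at one bit.

### 2.3 Discussion of our theoretical results

Tong et al. (2026) find that a small index can recognize duplicates and yet rank poorly. For least squares and ridge regression, Theorem 2.8 shows that the second behavior is shared by every index with $o(np)$ bits. It holds even if the table contains all $n$ retrained models, so it is unrelated to linearization or Hessian approximation. Proposition 2.10 identifies the part of the loss that is specific to TRAK: it keeps a few coordinates accurately, when it would do better to keep all of them coarsely.

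The overhead $o(np)$ in Theorem 2.4 is small when a constant fraction of the examples compete to be targets. If a few examples with large residuals account for all targets, the theorem should be applied to that smaller collection.

The proof borrows several ideas. Conditioning on a few random observations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Stopping a protocol that has revealed too much is familiar from information complexity (Braverman and Weinstein, 2015). Bounding the divergence of transcripts through the mutual information that survives them is due to Hadar et al. (2019). They treat i.i.d. correlated pairs and recover the Gap-Hamming bound of Chakrabarti and Regev (2012).

We need the sharp constant for an arbitrary prior. Lemma B.2 supplies it, using a Gaussian side observation (Eldan, 2020; El Alaoui and Montanari, 2022) and the Föllmer drift (see Lehec, 2013).

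## 3 Conclusion and future directions

For Gaussian test points in high dimension, adaptive data structures add essentially nothing to a scan of quantized vectors. On balanced tasks, designing the best attribution index is therefore a rate–distortion problem, and $4^{-R}$ is the worst-case exponent at full recall.

Three limitations remain. We have not treated non-Gaussian test points or verified (A2) for networks with a wide first layer. We give no adaptive lower bound when the addresses read are long enough to describe the query. Finally, the simulation in Theorem 2.4 and the code in Theorem 2.8(i) are not claimed to be computationally efficient.

---

# Appendix

**Organization of the Appendix.** Appendix A proves the results of Section 2. Appendix B contains the two technical lemmas behind Theorem 2.4. Appendix C verifies the examples.

## A Proofs of theorems

### A.1 Notations and standard facts

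Logarithms are natural unless marked, and $c,C>0$ are absolute constants unless stated otherwise. We write $\gamma_\mu=N(\mu,I_p)$ and $\gamma=\gamma_0$. The standard normal upper tail is $\bar\Phi$, and $I(\cdot\,;\cdot)$ is mutual information.

**(F1)** For $s\ge0$, $ce^{-s^2/2}/(1+s)\le\bar\Phi(s)\le e^{-s^2/2}$.

**(F2)** For a unit vector $v$ and $s\ge0$, comparing densities gives $\gamma(A\cap\{\langle v,q\rangle\ge s\})\le e^{-s^2/2}\gamma_{sv}(A)$.

**(F3)** For probability measures $P,Q$ and an event $E$, $P(E)\log(1/Q(E))\le{\rm KL}(P\|Q)+\log2$.

**(F4)** A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\gamma$. The divergence from a product measure is at least the sum of the marginal divergences.

**(F5)** (Guo et al., 2005.) If $\mathbb E\|q\|^2<\infty$ and $\xi\sim\gamma$ is independent of $(q,\mathcal C)$, then

$$
I(q;\sqrt\rho\,q+\xi\mid\mathcal C)=\frac12\int_0^\rho\mathbb E\big\|q-\mathbb E[q\mid\sqrt{\rho'}q+\xi,\mathcal C]\big\|^2\,d\rho'.
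$$

**(F6)** With probability tending to one, the nonzero singular values of an $n\times p$ standard Gaussian matrix lie within $2\sqrt{\min(n,p)}$ of $\sqrt{\max(n,p)}$.

### A.2 Proof of Theorem 2.4

We first prove a finite-sample statement.

**Proposition A.1.** Assume (A1), $n\ge10$ and $\log n\le\Lambda\le n$. Let $H_1,\dots,H_n$ be half-spaces determined by $\omega$. For every $(B,t)$-index there is a scan index with $J=1$ whose memory consists of $M$ and at most

$$
Cn(w+p)/\Lambda+Cn(1+t\log N)\log^8n \tag{1}
$$

further bits, and whose list satisfies

$$
\mathbb E|\mathcal L'|\le e^{C\sqrt{\log n\log\Lambda}}\,(t+\mathbb E|\mathcal L|), \tag{2}
$$

$$
\sum_i\mathbb P(q\in H_i,\ i\in\mathcal L\setminus\mathcal L')\le\frac C\Lambda\Big(1+\sum_i\mathbb P(q\in H_i)\Big). \tag{3}
$$

*Proof.* The argument will not use the bound $\mathbb E|\mathcal L|\le t$. We may therefore condition on the public randomness and average (2) and (3) at the end. If $t>n$, list every example. Otherwise assume that exactly $t$ cells are read. Put

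$$U=2\sqrt{\log n},\qquad\lambda=4\log\Lambda\in[1,U^2].$$

**Step 1: Replace half-spaces by Gaussian shifts.** Write $H_i=\{\langle v_i,q\rangle\ge u_i\}$ with $\|v_i\|=1$, and set $\mu_i^0=\min(\max(u_i,0),U)\,v_i$. Let $\mathcal N$ be a $(1/U)$-net inside the ball of radius $U$, with $\log|\mathcal N|\le p\log(1+2U^2)$. Let $\mu_i\in\mathcal N$ be a point nearest to $\mu_i^0$.

By (F2) and Cauchy–Schwarz, every measurable set $A$ satisfies

$$
\gamma(A\cap H_i)\le e^{-\|\mu_i^0\|^2/2}\gamma_{\mu_i^0}(A)\le Ce^{-\|\mu_i\|^2/2}\sqrt{\gamma_{\mu_i}(A)}. \tag{4}
$$

By (F1),

$$
e^{-\|\mu_i\|^2/2}\le CU\gamma(H_i)+Cn^{-2}. \tag{5}
$$

**Step 2: Cache some searches.** Let $\Pi(q)$ be the $tw$ bits read on query $q$. Draw independent queries $q_1,q_2,\dots$, and let $G_l=(M,q_1,\Pi(q_1),\dots,q_l,\Pi(q_l))$. With $K=\lceil n/(t\Lambda)\rceil$, the chain rule gives, for each $i$,

$$
\sum_{l=0}^{K-1}I\big(\mu_i;\Pi(q_{l+1})\mid G_l,q_{l+1}\big)\le\log|\mathcal N|.
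$$

Hence there are $l\le n/(t\Lambda)$ and fixed values of $q_1,\dots,q_l$ such that $G=(M,\Pi(q_1),\dots,\Pi(q_l))$ satisfies

$$
\sum_iI(\mu_i;\Pi(q)\mid G,q)\le t\Lambda p\log(1+2U^2). \tag{6}
$$

We store $G$, which adds at most $nw/\Lambda$ bits.

**Step 3: Flag searches that learn too much.** Fix $i$ and a value of $G$. Let $\mu$ range over the conditional support of $\mu_i$.

A *path* $\pi$ is a sequence of at most $t$ pairs, each an address and a content. The search follows $\pi$ exactly when two conditions hold. First, $q$ lies in the set $A_\pi$ of queries that request these addresses when fed these contents. Second, the event $E_\pi$ that the table has these contents occurs.

Put $b_0=2+p/(\Lambda U^2)$. Call $\pi$ *revealing* for $\mu$ if

$$\mathbb P(E_\pi\mid G,\mu_i=\mu)>e^{b_0}\,\mathbb P(E_\pi\mid G).$$

Say that $i$ is *flagged* if the search lists $i$ or follows a path that is revealing for $\mu_i$.

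Let $\pi_j$ be the path after $j$ reads, and put $Z_j=\mathbb P(E_{\pi_j}\mid G)/\mathbb P(E_{\pi_j}\mid G,\mu_i)$, evaluated at the realized path. Given $(G,\mu_i,q)$, this is a positive supermartingale starting at $1$, so $-\log Z_j$ is a submartingale. Since $q$ is independent of $\omega$, we have $\mathbb E[-\log Z_t]=I(\mu_i;\Pi(q)\mid G,q)$.

Let $j^*$ be the first revealing time, or $t$ if there is none. Optional stopping gives

$$\mathbb E[Z_{j^*}-1-\log Z_{j^*}]\le I(\mu_i;\Pi(q)\mid G,q).$$

The integrand is nonnegative, and it is at least $b_0-1\ge b_0/2$ on a revealing path. With (6), this yields

$$
\sum_i\mathbb P(i\text{ is flagged})\le\mathbb E|\mathcal L|+Ct\Lambda^4. \tag{7}
$$

**Step 4: Decompose the flag.** The event that $i$ is flagged is a disjoint union of finitely many events $\sigma$ of two kinds. In both, the search follows a path $\pi$ none of whose prefixes, including $\pi$ itself, is revealing.

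- In the first kind, $\pi$ has length less than $t$, the search next reads a specified address, and the extended path is revealing.
- In the second kind, $\pi$ has length $t$ and the search lists $i$.

Each $\sigma$ is the intersection of an event $\{q\in A_\sigma\}$ with an event about $\omega$. Let $g_\sigma(\mu)$ be the probability of the latter given $G$ and $\mu_i=\mu$. By construction,

$$g_\sigma(\mu)\le\min\{\mathbb P(E_\pi\mid G,\mu_i=\mu),\ e^{b_0}\mathbb P(E_\pi\mid G)\}.$$

We check the three hypotheses in (9) of Lemma B.1.

- The function $\phi(\mu,q)=\sum_\sigma1_{A_\sigma}(q)g_\sigma(\mu)$ is the conditional probability of a flag, so $\phi\le1$.
- For a fixed sequence of addresses, the events $E_\pi$ are disjoint. Hence $\sum_\sigma g_\sigma(\mu)\le(t+1)N^t$.
- For fixed $q$ and $j$, we have $\sum_{|\pi|=j}1_{A_\pi}(q)\mathbb P(E_\pi\mid G)=1$, and $(q,\pi)$ determines the next address. Hence $\sum_\sigma1_{A_\sigma}(q)\max_\mu g_\sigma(\mu)\le(t+1)e^{b_0}$.

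So the lemma applies with $a=t\log N+\log(t+1)$ and $b=b_0+\log(t+1)$. Its parameters satisfy

$$\Delta\le CU\sqrt\lambda,\qquad\tau\le p/\Lambda+C(1+t\log N)\log^8n.$$

**Step 5: Build the scan index.** Let $\rho_i=\int\phi(\mu_i,\cdot)\,d\gamma$. Let $\ell_i$ be the largest integer in $[0,\log n]$ with $\rho_i\le e^{-\ell_i}$, so that $e^{-\ell_i}\le e(\rho_i+1/n)$. The scan index lists $i$ when $q\in\hat H_i$, defined as follows.

1. If $\int\phi(\mu_i,\cdot)\,d\gamma_{\mu_i}<e^{-\lambda}$, put $\hat H_i=\emptyset$.
2. Otherwise, if $2\ell_i\le\Delta$, put $\hat H_i=\mathbb R^p$.
3. Otherwise, the codebook of Lemma B.1 for $\ell=\ell_i$ contains a vector $c_i$ with $\langle c_i,\mu_i\rangle\ge s_i:=\sqrt{2\ell_i-\Delta}$. Put $\hat H_i=\{\langle c_i,q\rangle\ge s_i-\sqrt{2\lambda}\}$.

The codebook depends only on $(G,i,\ell_i)$. It suffices to store the case, $\ell_i$, and the position of $c_i$ in the codebook. This takes at most $C(\tau+\log p+\log n)$ bits per example. Since $\log p\le p/\Lambda+\log n$, we obtain (1).

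In all three cases, $\gamma(\hat H_i)\le\exp(-\ell_i+\Delta/2+U\sqrt{2\lambda})$. In the third this follows from (F1) and $s_i\le U$. Now sum over $i$, and use $\mathbb E\rho_i=\mathbb P(i\text{ is flagged})$, the bound (7), and $\Lambda^4\le e^{U\sqrt\lambda}$. This gives (2).

Finally, let $A_i=\{q:i\in\mathcal L\setminus\mathcal L'\}$. We claim that

$$\mathbb E[\gamma_{\mu_i}(A_i)\mid G,\mu_i]\le e^{-\lambda}.$$

In the first case this holds because a listed example is flagged. In the other cases it holds because $\gamma_{\mu_i}(\hat H_i^c)\le\bar\Phi(\sqrt{2\lambda})$. By (4), Jensen's inequality and (5),

$$\mathbb P(q\in H_i\cap A_i)\le C\Lambda^{-2}\big(U\,\mathbb P(q\in H_i)+n^{-2}\big).$$

Since $U\le2\Lambda$, summing over $i$ proves (3). ∎

To prove Theorem 2.4, choose $\Lambda=n^{o(1)}$ growing faster than

$$\log n+J(1+w/p)+m^{-1}\sum_{i,j}\mathbb P(q\in H_{ij}).$$

Apply Proposition A.1 to $(H_{ij})_{i\le n}$ for each $j$. Store $M$ once, and take the union of the $J$ lists. By (1) and (A3), the added memory is $o(np)$. By (2), the expected list size is at most $t\,n^{o(1)}$. By (3) and (A2), the expected number of targets lost is $o(m)$. ∎

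### A.3 Proof of Theorem 2.7

Put $\rho=\sqrt{1-D}$ and $H_i=\{\langle v_i,q\rangle\ge(1-\eta_n)u\}$. Then $\gamma(H_i)\le(m/n)e^{\eta_nu^2}$, so (A2) holds with $J=1$. Balance also implies that any $\mathcal G\subset[n]$ determined by $\omega$ and the public randomness satisfies

$$
\mathbb E|\mathcal T\cap\mathcal G|=\frac mn\,\mathbb E|\mathcal G|+o(m). \tag{8}
$$

**(b) implies (a).** Let $\mathcal G=\{i:\langle c_i,v_i\rangle\ge\rho-\eta_n'\}$, where $\eta_n'\downarrow0$ and $\mathbb E|\mathcal G|\ge(r-o(1))n$. List $i$ when

$$\langle c_i,q\rangle\ge(\rho-\eta_n-\eta_n'-\eta_n'')u,\qquad\eta_n''=2\sqrt{\eta_n}+u^{-1/2}.$$

By (F1), the expected list size is $m(n/m)^{D+o(1)}$.

Suppose that $i\in\mathcal G$, that $q\in H_i$, and that $i$ is not listed. Then the component of $q$ orthogonal to $v_i$ contributes less than $-\eta_n''u$ to $\langle c_i,q\rangle$. This contribution is a centered Gaussian of variance at most one, independent of $\langle v_i,q\rangle$. The expected number of such $i$ is therefore at most $me^{\eta_nu^2}\bar\Phi(\eta_n''u)=o(m)$. By (8), the recall is at least $r-o(1)$.

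**(a) implies (b).** Theorem 2.4 gives a scan index with $(R+o(1))np$ bits and recall at least $r-o(1)$. Its half-spaces $\hat H_i=\{\langle c_i,q\rangle\ge\theta_i\}$ satisfy

$$\sum_i\mathbb E\bar\Phi(\theta_i)\le n\,e^{-(\rho^2-o(1))u^2/2}.$$

Fix $\eta\in(0,\rho/2)$. By Markov's inequality, the expected number of $i$ with $\theta_i<(\rho-\eta)u$ is $o(n)$. By (8), these examples account for $o(m)$ targets.

Next suppose that $\theta_i\ge(\rho-\eta)u$ and $\langle c_i,v_i\rangle\le\rho-2\eta$. On $H_i\cap\hat H_i$, either $\langle v_i,q\rangle\ge(1+\eta/2)u$, or the orthogonal component contributes at least $\eta u/2$ to $\langle c_i,q\rangle$. Hence

$$
\gamma(H_i\cap\hat H_i)\le\bar\Phi((1+\eta/2)u)+\gamma(H_i)\bar\Phi(\eta u/2)=o(m/n).
$$

So the examples with $\langle c_i,v_i\rangle>\rho-2\eta$ account for at least $(r-o(1))m$ targets. By (8), their expected number is at least $(r-o(1))n$. Letting $\eta\to0$ slowly proves (b). ∎

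### A.4 Proof of Theorem 2.8

**(i)** For $R=0$, list every example. Otherwise let $D=4^{-R/r}$. The unit sphere can be covered by $D^{-p/2}p^{O(1)}$ caps $\{v:\langle c,v\rangle\ge\sqrt{1-D}\}$ (Ingber et al., 2015, Lemma 2). Encode the first $\lceil rn\rceil$ directions by their caps, and apply Theorem 2.7.

For the lower bounds, suppose that $t\le m(n/m)^D$ along a subsequence, for some fixed $D\in(0,1)$. Let $c_i$ be the vectors of Theorem 2.7(b), decoded from $B'\le(R+o(1))np$ bits. We condition on the public randomness in the information and counting bounds below.

**(ii)** The vector $\hat\beta-\hat\beta_{/i}$ is a multiple of $X^+e_i=(X^\top X)^+x_i$. For $p<n$ this follows from the normal equations. For $p>n$ it holds because the difference lies in the row space of $X$ and is orthogonal to every $x_j$ with $j\ne i$.

By (F6), the ratio of the extreme nonzero singular values of $X$ tends to one. Thus, with probability tending to one, $v_i=\pm x_i/\|x_i\|+o(1)$ uniformly in $i$. For small fixed $\eta>0$, the events

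$$E_i=\{|\langle c_i,x_i\rangle|\ge(\sqrt{1-D}-\eta)\|x_i\|\}$$

therefore satisfy $\sum_i\mathbb P(E_i)\ge(r-o(1))n$.

A spherical cap of angle $\vartheta\le\pi/2$ has measure at most $\frac12\sin^{p-1}\vartheta$. If $c_i$ were independent of $x_i$, the event $E_i$ would thus have probability at most $(D+2\eta)^{(p-1)/2}$. Independence of the $x_i$ and (F3) give

$$
B'\log2\ge\sum_iI(x_i;c_i)\ge(r-o(1))\,n\,\frac{p-1}2\log\frac1{D+2\eta}-n\log2.
$$

Letting $n\to\infty$ and then $\eta\to0$ gives $D\ge4^{-R/r}$.

**(iii)** Constants now depend on $(\alpha,\lambda_0)$. By the normal equations, $v_i=\pm\Psi_i/\|\Psi_i\|$, where $\Psi_i$ is row $i$ of $\Psi=X(X^\top X+n\lambda_0I)^{-1}$. With probability tending to one, for all $i$,

$$\|\Psi_i\|\ge\frac{\|x_i\|}{\|X\|^2+n\lambda_0}\ge\frac c{\sqrt n}.$$

The odd function $s\mapsto s/(s^2+n\lambda_0)$ is $(n\lambda_0)^{-1}$-Lipschitz. A scalar function keeps its Lipschitz constant when applied to symmetric matrices in the Frobenius norm. Applying this to the symmetric dilation of $X$ shows that $X\mapsto\Psi$ is $(n\lambda_0)^{-1}$-Lipschitz. Also $\mathbb E\Psi=0$ by symmetry.

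By Gaussian concentration, $\langle A,\Psi\rangle$ is sub-Gaussian with variance proxy $C/n$ for every fixed matrix $A$ with unit rows. At most $2^{B'+n}$ matrices with rows $\pm c_i$ can occur. The sub-Gaussian maximal inequality gives

$$
c\big(r\sqrt{1-D}-o(1)\big)\sqrt n\le\mathbb E\sum_i|\langle c_i,\Psi_i\rangle|\le C\sqrt{(B'+n)/n}.
$$

Hence $r^2(1-D)\le CR$. ∎

### A.5 Proof of Proposition 2.10

Let $P_S$ be the projection onto the range of $S$, and fix $\eta>0$. The variable $\|P_Sv_i\|^2$ has a Beta law with mean $k/p$ and variance $O(1/p)$. So, in expectation, all but $o(n)$ examples have $\|P_Sv_i\|\le\sqrt\kappa+\eta$.

Take such an example, and let $A_i=\{q:i\in\mathcal L\}$. This set is invariant under shifts orthogonal to the range of $S$. Let $u'=(1-\eta_n)u$, and let $H_i$ be as in Appendix A.3. If $\gamma(A_i)\le\bar\Phi((\sqrt\kappa+2\eta)u)$, then (F2) and the Neyman–Pearson lemma give

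$$
\gamma(A_i\cap H_i)\le e^{-u'^2/2}\,\gamma_{u'P_Sv_i}(A_i)\le e^{-u'^2/2}\,\bar\Phi(\eta u)=o(m/n).
$$

By (8), recall $r$ therefore requires an expected number $(r-o(1))n$ of examples with $\gamma(A_i)>\bar\Phi((\sqrt\kappa+2\eta)u)$. Thus

$$\mathbb E|\mathcal L|\ge(r-o(1))\,n\,\bar\Phi((\sqrt\kappa+2\eta)u).$$

Apply (F1) and let $\eta\to0$. ∎

## B Technical lemmas

**Lemma B.1 (Covering).** Let $U\ge2$, $\lambda\ge1$ and $a,b\ge0$. Let $\mathcal N$ be a finite subset of the ball of radius $U$ in $\mathbb R^p$. Consider finitely many measurable sets $A_\sigma\subset\mathbb R^p$ and functions $g_\sigma:\mathcal N\to[0,1]$ such that, for all $\mu$ and $q$,

$$
\phi(\mu,q):=\sum_\sigma1_{A_\sigma}(q)g_\sigma(\mu)\le1,\qquad
\sum_\sigma g_\sigma(\mu)\le e^a,\qquad
\sum_\sigma1_{A_\sigma}(q)\max g_\sigma\le e^b. \tag{9}
$$

Put $\Delta=2U\sqrt{2\lambda}+2\lambda+8$ and $\tau=U^2b+U^{14}(a+\lambda)$. For $\ell>\Delta/2$, let

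$$
\mathcal S=\Big\{\mu\in\mathcal N:\ \int\phi(\mu,\cdot)\,d\gamma_\mu\ge e^{-\lambda},\ \int\phi(\mu,\cdot)\,d\gamma\le e^{-\ell}\Big\}.
$$

There is a codebook of at most $1+e^\tau\log|\mathcal N|$ unit vectors such that every $\mu\in\mathcal S$ has $\langle c,\mu\rangle\ge\sqrt{2\ell-\Delta}$ for some $c$ in the codebook.

*Proof.* We show that for every probability measure $\nu$ on $\mathcal S$, one unit vector covers $\nu$-mass at least $e^{-\tau}$. Applying this repeatedly to the uniform measure on the uncovered points proves the lemma.

Define a law of $(\mu,\sigma,q)$ by

$$P(\mu,\sigma,dq)=Z^{-1}\nu(\mu)\,g_\sigma(\mu)\,1_{A_\sigma}(q)\,\gamma_\mu(dq).$$

Define $\bar P$ and its normalizer $\bar Z$ in the same way, with $\gamma$ in place of $\gamma_\mu$. Then $Z\ge e^{-\lambda}$ and $0<\bar Z\le e^{-\ell}$. Expectations and mutual informations below refer to $P$.

**Step 1: An upper bound on information.** The law of $(\mu,q-\mu)$ has density $\phi/Z\le e^\lambda$ with respect to $\nu\otimes\gamma$. By Jensen's inequality, $s\,\mathbb E\langle\mu,q-\mu\rangle\le\lambda+s^2U^2/2$ for all $s>0$. Hence

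$$
\mathbb E\log\frac{d\gamma_\mu}{d\gamma}(q)=\tfrac12\mathbb E\|\mu\|^2+\mathbb E\langle\mu,q-\mu\rangle\le\tfrac12\mathbb E\|\mu\|^2+U\sqrt{2\lambda}. \tag{10}
$$

Under $\bar P$, the variables $\mu$ and $q$ are independent given $\sigma$. Therefore

$$
I(\mu;q\mid\sigma)\le{\rm KL}(P\|\bar P)\le\tfrac12\mathbb E\|\mu\|^2+U\sqrt{2\lambda}+\lambda-\ell. \tag{11}
$$

**Step 2: A lower bound on information.** Given $(\mu,\sigma)$, the law of $q$ is $\gamma_\mu(\cdot\mid A_\sigma)$. By Jensen's inequality and (9),

$$
\mathbb E\log\frac1{\gamma_\mu(A_\sigma)}\le\log\frac{\sum_{\mu,\sigma}\nu(\mu)g_\sigma(\mu)}Z\le a+\lambda.
$$

Apply Lemma B.2 with $a'=a+\lambda$, and use its notation $\delta$, $\chi$ and $\hat\mu$. Together with (11), it gives

$$\mathbb E\|\hat\mu\|^2=\mathbb E\|\mu\|^2-\mathbb E\|\mu-\hat\mu\|^2\ge2\ell-\Delta+1.$$

Let $\hat c=\hat\mu/\|\hat\mu\|$, or a fixed unit vector if $\hat\mu=0$. It is a function of $(\sigma,q,\chi)$. Conditional Jensen gives $\mathbb E\langle\hat c,\mu\rangle_+^2\ge\mathbb E\|\hat\mu\|^2$. Since $\langle\hat c,\mu\rangle_+^2\le U^2$, the event

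$$E=\{\langle\hat c,\mu\rangle\ge\sqrt{2\ell-\Delta}\}$$

has $P(E)\ge U^{-2}$.

**Step 3: Make the direction independent of $\mu$.** By (9), the measure

$$e^{-b}(\max g_\sigma)\,1_{A_\sigma}(q)\,\gamma(dq)\otimes N(0,\delta I)(d\chi)$$

on $(\sigma,q,\chi)$ has mass at most one. Let $Q$ be its normalization, and extend $P$ to include $\chi$. By (10),

$$
{\rm KL}(P\|\nu\otimes Q)\le b+\lambda+\frac{U^2}2+U\sqrt{2\lambda}+\frac{U^2}{2\delta}\le b+U^{12}(a+\lambda)-\log2.
$$

Now (F3) gives $(\nu\otimes Q)(E)\ge e^{-\tau}$. Under $\nu\otimes Q$, the vector $\hat c$ is independent of $\mu$. Some value of $\hat c$ therefore covers $\nu$-mass at least $e^{-\tau}$. ∎

**Lemma B.2 (Information survives conditioning).** Let $\mu$ and $\sigma$ take finitely many values, with $\|\mu\|\le U$ and $U\ge2$. Suppose that, given $(\mu,\sigma)$, the vector $q$ has law $\gamma_\mu(\cdot\mid A_\sigma)$. Suppose also that $\mathbb E\log(1/\gamma_\mu(A_\sigma))\le a'$, where $a'\ge1$.

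Put $\delta=U^{-10}/a'$ and $\chi=\mu+\sqrt\delta\,\xi$, with $\xi\sim\gamma$ independent of $(\mu,\sigma,q)$. Let $\hat\mu=\mathbb E[\mu\mid\sigma,q,\chi]$. Then

$$2I(\mu;q\mid\sigma)\ge\mathbb E\|\mu-\hat\mu\|^2-7.$$

*Proof.* We view $q$ as the endpoint of a Brownian motion with drift $\mu$. Conditioning on $A_\sigma$ adds a second drift, which may be much larger than $\mu$. We show that this drift can be predicted from $\chi$ and subtracted.

**Step 1: The added drift.** Let $\Xi$ be an independent Brownian bridge on $[0,1]$. Put $Y_s=sq+\Xi_s$ and $W_s=Y_s-s\mu$. Given $(\mu,\sigma)$, the process $W$ is a Brownian motion conditioned on $\mu+W_1\in A_\sigma$. Its expected divergence from Wiener measure is at most $a'$.

Let $\mathcal F_s$ be generated by $\mu$, $\sigma$ and the path of $W$ up to time $s$. Define

$$V_s=\mathbb E\Big[\frac{W_1-W_s}{1-s}\,\Big|\,\mathcal F_s\Big].$$

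By the Markov property, $V_s=F_\sigma(s,\mu+W_s)$, where

$$F_\sigma(s,y)=(1-s)^{-1/2}\,\mathbb E_{\xi'\sim\gamma}\big[\xi'\mid y+\sqrt{1-s}\,\xi'\in A_\sigma\big].$$

The function $F_\sigma$ does not depend on $\mu$.

Given $\mathcal F_s$ and $W_1$, the remaining path is a Brownian bridge. It follows that $V$ is a martingale. By the chain rule, the law of the increments after time $s$, given $\mathcal F_s$, has expected divergence at most $a'$ from Wiener measure. So (F4) gives

$$
\psi(s):=\mathbb E\|V_s\|^2\le\frac{2a'}{1-s}. \tag{12}
$$

**Step 2: Predicting the drift.** Let $s\le s_0:=1-U^{-2}$. After time $s$ there are $\lfloor(1-s)/\delta\rfloor\ge U^8a'/2$ consecutive increments of length $\delta$. They have the same law given $\mathcal F_s$, because the conditioning involves only the endpoint. By (F4), each has expected divergence at most $2U^{-8}$ from $N(0,\delta I)$.

By Pinsker's inequality, the laws of

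$$
(\mu,\sigma,W_s,W_{s+\delta}-W_s)\quad\text{and}\quad(\mu,\sigma,W_s,\sqrt\delta\,\xi') \tag{13}
$$

are within total variation $U^{-4}$, where $\xi'\sim\gamma$ is independent of $(\mu,\sigma,W)$.

Take an independent $\zeta\sim N(0,(1-(1-s)^2)\delta I)$, and put

$$\tilde V_s=F_\sigma\big(s+\delta,\ Y_s+(1-s)\chi+\zeta\big).$$

The second argument equals $\mu+W_s+\sqrt\delta\,\xi'$ for such a $\xi'$. By (13) and the martingale property,

$$
\varepsilon_s^2:=\mathbb E\min\{\|\tilde V_s-V_s\|^2,4U^2\}\le\psi(s+\delta)-\psi(s)+4U^{-2}.
$$

The function $\psi$ is nonnegative and nondecreasing, so (12) gives

$$\int_0^{s_0}\big(\psi(s+\delta)-\psi(s)\big)\,ds\le\delta\,\psi(s_0+\delta)\le4U^{-8}.$$

By Cauchy–Schwarz,

$$
\int_0^{s_0}\varepsilon_s\,ds\le3/U. \tag{14}
$$

**Step 3: From prediction to information.** Put $\mathcal C=(\sigma,\chi)$. Since $\xi$ and $\Xi$ are independent noise,

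$$
I(\mu;q\mid\sigma)=I(\mu,\chi;q\mid\sigma)\ge I(\mu;Y_{s_0}\mid\mathcal C)=I(q;Y_{s_0}\mid\mathcal C)-I(q;Y_{s_0}\mid\mathcal C,\mu).
$$

The vector $Y_s$ is a Gaussian observation of $q$ with signal-to-noise ratio $\rho=s/(1-s)$, and $d\rho=ds/(1-s)^2$. Moreover,

$$\mathbb E[q\mid Y_s,\mathcal C,\mu]=Y_s+(1-s)(\mu+V_s).$$

Apply (F5) to both terms and use the orthogonality of conditional expectations. With $\hat b_s=\mathbb E[\mu+V_s\mid Y_s,\mathcal C]$, this gives

$$
2I(\mu;q\mid\sigma)\ge\int_0^{s_0}\mathbb E\|\mu+V_s-\hat b_s\|^2\,ds. \tag{15}
$$

Let $\tilde\mu_s$ be the projection of $\hat b_s-\tilde V_s$ onto the ball of radius $U$. Then

$$\|\mu-\tilde\mu_s\|\le\|\mu+V_s-\hat b_s\|+\min\{\|\tilde V_s-V_s\|,2U\}.$$

The estimator $\tilde\mu_s$ is a function of $(\sigma,q,\chi)$ and the independent noise $(\Xi_s,\zeta)$. Its mean squared error is therefore at least $\mathsf{mse}:=\mathbb E\|\mu-\hat\mu\|^2$, and $\mathsf{mse}\le U^2$.

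By Minkowski's inequality, the integrand in (15) is at least

$$(\sqrt{\mathsf{mse}}-\varepsilon_s)_+^2\ge\mathsf{mse}-2U\varepsilon_s.$$

With (14), the integral is at least $(1-U^{-2})\,\mathsf{mse}-6\ge\mathsf{mse}-7$. ∎

## C Confirming our assumptions

### C.1 Verification of Example 2.3

Let $U_0=3\sqrt{\log n}$. Take a $1$-net of $J\le(1+2U_0)^h$ points inside the ball of radius $U_0$ in $\mathbb R^h$. Call a net point $y$ *active* for $i$ if $\psi_i(y')\ge\theta$ for some $y'$ in that ball with $\|y'-y\|\le1$. For active $y$, let

$$H_{iy}=\{q:\langle y,P_iq\rangle\ge\|y\|(\|y\|-1)\}.$$

For other $y$, let $H_{iy}=\emptyset$.

These half-spaces contain every query with $i\in\mathcal T$ and $\|P_iq\|\le U_0$. Since $\sum_i\mathbb P(\|P_iq\|>U_0)=o(1)$, the first part of (A2) holds.

For active $y$, (F1) gives $\gamma(H_{iy})\le e^{-\|y\|^2/2+U_0}$. On the ball of radius $L^{-2}$ about $y'$, we have $\psi_i\ge(1-1/L)\theta$. This ball has Gaussian measure at least $c_hL^{-2h}e^{-\|y\|^2/2-2U_0}$, with $c_h>0$ depending only on $h$. Hence

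$$\gamma(H_{iy})\le n^{o(1)}\,\mathbb P\big(\mathcal I_i\ge(1-1/L)\theta\mid\omega\big).$$

Summing over $i$ and $y$ and taking expectations proves the second part. ∎

### C.2 Verification of Example 2.6(b)

Since $|\mathcal T|=m$, events of probability $o(1)$ contribute $o(m)$ to both sums in Definition 2.5. We discard such events freely.

Let $\varrho_i=y_i-x_i^\top\hat\beta_{/i}$. Then

$$\hat\beta-\hat\beta_{/i}=\varrho_iX^\top(XX^\top)^{-1}e_i.$$

By (F6), $\|XX^\top/p-I\|\le C\sqrt{n/p}$ and $\|\hat\beta_{/i}\|\le\|\hat\beta\|\le C\sqrt{n/p}$. Since $x_i$ is independent of $\hat\beta_{/i}$, a union bound gives $\max_i|\varrho_i-y_i|\le C\sqrt{n\log n/p}$.

Given $\omega$, the vector $s=\sqrt p\,(\mathcal I_i)_{i\le n}$ is thus a centered Gaussian with covariance

$$
\Gamma=p\operatorname{diag}(\varrho)(XX^\top)^{-1}\operatorname{diag}(\varrho),
\qquad\|\Gamma-I\|\le C\log^{-3/2}n.
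$$

Write $s=\Gamma^{1/2}g$ with $g\sim N(0,I_n)$. With probability tending to one, $\|g\|_\infty\le\sqrt{6\log n}$ and $\|s-g\|_\infty\le\varepsilon:=C/\log n$.

Let $\mathcal T_0$ index the $m$ largest entries of $g$. Let $\theta_i$ be the $m$-th largest of $(g_j)_{j\ne i}$, which is independent of $g_i$. If $i\in\mathcal T\triangle\mathcal T_0$, then $|g_i-\theta_i|\le2\varepsilon$. For $|\theta|\le\sqrt{6\log n}$, (F1) gives

$$\mathbb P(|g_i-\theta|\le2\varepsilon)\le C\varepsilon\sqrt{\log n}\;\bar\Phi(\theta).$$

Since $\sum_i\mathbb E\bar\Phi(\theta_i)=m$, we obtain $\mathbb E|\mathcal T\triangle\mathcal T_0|=o(m)$. Given $\omega$, each $i$ belongs to $\mathcal T_0$ with probability $m/n$. This proves the second condition of Definition 2.5.

Finally, $\langle v_i,q\rangle=s_i/\sqrt{\Gamma_{ii}}=g_i+o(1)$ uniformly in $i$. For fixed $\eta\in(0,1)$, the number of $g_i$ above $(1-\eta)u$ is binomial, and its mean divided by $m$ tends to infinity. So, with probability tending to one, every target has $\langle v_i,q\rangle\ge(1-2\eta)u$. Letting $\eta\to0$ slowly proves the first condition. ∎
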